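# On Linear versus Quadratic Order of Structured LTI Controllers: Undecidability on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how many states a distributed $\mathcal H_2$ controller needs when its realization must respect a communication graph. The system consists of $N$ independent copies of a stable continuous-time plant with five control stations. The $5N$ sub-controllers are linear time-invariant (LTI) and form one nearest-neighbor ring, which visits all first stations, then all second stations, and so on. We prove that it is undecidable whether the required state dimension is $O(N)$ or $\Theta(N^2)$. From a Turing machine and $\varepsilon\in(0,1/2)$ we construct a plant, of size depending on both, with the following property. If the machine halts, a relative feedback controller with boundedly many states per node removes all but a fraction $\varepsilon$ of the open-loop variance for large $N$. Otherwise, removing even a fraction $\varepsilon$ takes a number of states proportional to $N^2$. Moreover, no computable bound on local state dimension, or on closed-loop radius, captures the performance that bounded local memory can achieve. When the five links joining stations of different types are cut, the performance gap holds against all nonlinear and time-varying controllers.

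## I. Introduction

Controller order is seldom a difficulty in centralized $\mathcal H_2$ design: for a regular problem, the optimal controller needs no more states than the plant. In a distributed controller, states also carry signals from one sub-controller to the next. A design that is simple as a transfer matrix may therefore be expensive to realize. For a large system, the practical question is whether the memory at each node can stay bounded as the network grows.

Realizations that respect a graph have been studied from several directions. Vamsi and Elia [2] characterized stable network-realizable systems. Lessard, Kristalny and Rantzer [3] exhibited obstructions to structured realization, and [4] parameterizes stably realizable controllers. Sparse realizations of minimal order are considered in [5]. Jensen and Bamieh [1] showed that the sparse closed loops of System Level Synthesis (SLS) [6] yield structured realizations, and that under relative feedback this restriction can have infinite cost. They asked how state dimension trades against structure, and whether less restrictive convex constraints could still guarantee a structured realization.

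Positive answers are known when the plant interacts locally on the communication graph. Under suitable uniformity assumptions, resources independent of the network size then give near-optimal performance [7]. We consider a plant that couples nodes which are far apart on the communication graph, as happens when a single daisy chain winds through an array. Sub-controllers may then relay signals along the chain, which costs states, or signal to each other through the plant.

Signaling is known to make decentralized control hard [8], [9], and several structured synthesis problems are NP-hard [10]. In information theory, exact solvability of network coding problems is undecidable [11]. The closest work known to us is the preprint [12] on the uncomputability of Gaussian network capacity. Like this paper, it draws on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [13]; we do not use its results. In our problem the graph is connected and the optimal unstructured controller is explicit. The undecidable quantity is the *order of a structured realization*, and it remains so when almost any loss of performance is tolerated.

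### Contributions & Paper Structure

Sections II and III set up the problem. Section IV states three results:

- *Linear and quadratic growth of the structured order cannot be distinguished by any algorithm* (Theorem IV.1).
- *No computable bound on local memory or locality radius is adequate*, even for plants that admit bounded local memory (Theorem IV.2).
- With five links cut, *no algorithm distinguishes nearly perfect LTI control from nearly useless nonlinear control* (Theorem IV.3).

Section V constructs the plant. Its main ingredient is Lemma V.3, which converts any fixed improvement over the open loop into an approximate orthogonal solution of prescribed matrix equations. Section VI discusses the scope of the results.

## II. Problem Set-up & Motivation

Let $P$ be a stable plant
$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w,$$
where $u=(u_1,\dots,u_5)$ and $y=(y_1,\dots,y_5)$. *Station* $j$ measures the vector $y_j$ and applies the vector $u_j$.

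The system $P_N$ consists of $N$ independent copies of $P$. Station $j$ of copy $c$ is placed at node $(j-1)N+c$ of a ring $\mathcal A$ with $5N$ nodes. The arc occupied by the $j$-th stations is called *layer* $j$. If the copies are arranged in a circle, the ring winds five times around it.

For a proper rational controller $u=Ky$, the cost per copy is
$$J(K)=\tfrac1N\|\mathcal F(P_N;K)\|_{\mathcal H_2}^2,\qquad \mathcal F(P;K)=P_{11}+P_{12}K(I-P_{22}K)^{-1}P_{21}.$$
The open-loop cost $J_0=J(0)$ does not depend on $N$.

### A. Motivating Example: Forwarding a Measurement

Suppose that station 2 measures a disturbance which station 5 must cancel. The unstructured solution is one filter per copy, and has order $O(N)$. On the ring, each of the $N$ signals must travel a distance proportional to $N$. Relaying them uses a number of states proportional to $N^2$.

Now suppose that station 5 also observes the disturbance, but under strong interference which station 1 can influence. Neighboring copies might cooperate, within each layer, to remove this interference. If groups of some fixed size can do so, then $O(N)$ states suffice. We will show that the existence of such a size is undecidable.

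## III. Locality Constraints & State Dimension

We use the notions of locality in [1]. A block matrix is $\mathcal A^{(b)}$-*structured* if its blocks vanish between nodes more than $b$ hops apart.

**Definition III.1.** A controller realization $(A_K,B_K,C_K,D_K)$ is *structured with radius $b$* if its four matrices are $\mathcal A^{(b)}$-structured. The radius is one unless stated otherwise. It is a *network realization* if $C_K$ and $D_K$ are also block diagonal. It is *stable* if $A_K$ is Hurwitz. We call it *relative* if it reads only differences of like measurements at adjacent nodes of one layer.

**Definition III.2.** A controller is *TF-structured with radius $b$* if its transfer matrix is $\mathcal A^{(b)}$-structured. It is *CLTF-structured with radius $b$* if the SLS closed loops $\Phi_{xx},\Phi_{xy},\Phi_{ux},\Phi_{uy}$ are $\mathcal A^{(b)}$-structured. These map state and measurement disturbances to $x$ and $u$, and satisfy
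$$K=\Phi_{uy}-\Phi_{ux}\Phi_{xx}^{-1}\Phi_{xy}.\tag{1}$$
The states of each plant copy may be assigned to its five nodes in any way.

**Definition III.3.** The *structured order* $\sigma_N(\gamma)$ is the least total number of states in a structured realization of a controller with $J(K)\le\gamma J_0$.

Each notion of locality limits the rank of what can enter an arc. For an arc $S$, let $K[S,S^c]$ be the block of $K$ from measurements outside $S$ to controls inside $S$. Ranks of transfer matrices are normal ranks. Let $q$ be the total number of states, controls and measurements of $P$.

**Lemma III.1.** *For a structured realization with radius $b$, the rank of $K[S,S^c]$ is at most the number of controller states and measurements at nodes of $S^c$ within $b$ hops of $S$. For a TF- or CLTF-structured controller with radius $b$, it is at most $16bq$.*

In the other direction, signals can be relayed by fast first-order filters, a device also used in [1, Sec. VI].

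**Lemma III.2.** *Let $m$ scalar signals be differences of like measurements at adjacent nodes of an arc. Suppose each control in the arc is a constant combination of these signals, filtered by a stable strictly proper $\psi(s)$. Call this controller $K$. There are stable relative network realizations $K_\rho$, supported on the arc, with at most $m+q\deg\psi$ states per node, such that*
$$K_\rho(\mathrm i\omega)\to K(\mathrm i\omega)\ \text{ as }\rho\to\infty,\qquad \|K_\rho(\mathrm i\omega)\|\le C|\psi(\mathrm i\omega)|,$$
*with $C$ independent of $\rho$ and $\omega$.*

Both lemmas are proved in Appendix A.

## IV. Scalability Gap

**Theorem IV.1.** *There is an algorithm which, given a Turing machine $\mathcal M$ and a rational $\varepsilon\in(0,1/2)$, outputs a stable five-station plant $P$ with rational coefficients and $J_0>0$, and a rational $c_*>0$. For all sufficiently large $N$ the following hold.*

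*(a) An unstructured controller of order $O(N)$ has cost zero. A stable relative network realization with $N+O(1)$ states per node is internally stabilizing and has cost at most $\varepsilon J_0$.*

*(b) If $\mathcal M$ halts, cost at most $\varepsilon J_0$ is achieved by an internally stabilizing, stable, relative network realization whose gains and number of states per node are bounded independently of $N$. It uses no link between different layers.*

*(c) If $\mathcal M$ does not halt, every structured realization with at most $c_*N^2$ states in total has cost greater than $(1-\varepsilon)J_0$.*

Part (c) assumes no bound on gains, no spatial symmetry and no relative feedback constraint. Thus, for every $\gamma\in[\varepsilon,1-\varepsilon]$,
$$\sigma_N(\gamma)=\begin{cases}O(N)&\text{if }\mathcal M\text{ halts},\\ \Theta(N^2)&\text{otherwise.}\end{cases}\tag{2}$$

Even when bounded local memory suffices, its size cannot be estimated from the plant.

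**Theorem IV.2.** *Let $f$ be a computable function from plants to positive integers, and let $\varepsilon\in(0,1/2)$ be rational. There is a plant $P$ satisfying the conclusion of Theorem IV.1(b) for which, for all large $N$, the cost exceeds $(1-\varepsilon)J_0$ for*

*(i) every structured realization whose radius and number of states per node are at most $f(P)$;*

*(ii) every TF- or CLTF-structured controller with radius at most $f(P)$, whatever its order.*

For the last result, cut the five links between layers and allow unlimited communication within each layer. Let $w$ be standard Gaussian white noise, and let the plant start at rest. A *layered strategy* on $[0,t_f]$ makes the controls of each layer a measurable function of that layer's measurement record and of a common random seed independent of $w$. It need not be linear or causal. Its cost is
$$\liminf_{t_f\to\infty}\frac1{Nt_f}\,\mathbb E\int_0^{t_f}\|z\|^2dt,$$
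which equals $J(K)$ for the controllers in Theorem IV.1(b).

**Theorem IV.3.** *For the plant of Theorem IV.1, if $\mathcal M$ does not halt, then every layered strategy has cost at least $(1-\varepsilon)J_0$, for every $N$.*

Together with Theorem IV.1(b), this shows that the optimal large-$N$ cost of layered strategies cannot be computed within any constant factor.

## V. Matrix Equations as a Design Objective

For a matrix built from $n\times n$ blocks, write $|Y|=\|Y\|_F/\sqrt n$. The operator norm is $\|Y\|$. Let $\mathcal W_t$ be the set of words of length at most $t$ in the letters $1,\dots,r$, including the empty word $\emptyset$. For a word $a$, let $|a|$ be its length and $\bar a$ its reversal. Given $g_1,\dots,g_r$, let $g_a$ be the corresponding product.

### A. The Source of Undecidability

A *game* consists of finite sets of questions and answers, a distribution $\pi$ on pairs of questions, and a list of winning tuples. A *synchronous strategy* assigns to each question $\mathsf x$ orthogonal projections $\{E^{\mathsf x}_{\mathsf a}\}$ on some $\mathbb C^d$, indexed by the answers and summing to $I$. It answers $(\mathsf a,\mathsf b)$ to $(\mathsf x,\mathsf y)$ with probability $\operatorname{tr}(E^{\mathsf x}_{\mathsf a}E^{\mathsf y}_{\mathsf b})/d$.

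**Theorem V.1** ([13]; in this form, [14, Thm. 1.1]). *There is an algorithm mapping each Turing machine to a game such that the following hold. If the machine halts, some synchronous strategy wins with probability one. Otherwise, every synchronous strategy wins with probability at most $1/2$.*

Let $\mathcal R$ be a finite set of noncommutative polynomials $R=\sum_{v\in\mathcal W_2}R_vg_v$ with rational coefficients. A *$\tau$-solution of dimension $d$* is a tuple of real symmetric orthogonal $d\times d$ matrices $U_i$ with $\|R(U)\|_F\le\tau\sqrt d$ for all $R\in\mathcal R$. The following translation is standard (cf. [16]) and is proved in Appendix B.

**Lemma V.2.** *From $\mathcal M$ one can compute a perfect square $r$, a set $\mathcal R$ containing every $g_i^2-1$, and a rational $\tau>0$. If $\mathcal M$ halts there is a $0$-solution. Otherwise there is no $\tau$-solution of any dimension.*

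### B. A Static Plant

Put $\delta=\varepsilon/10$ and $L=4\sqrt r/\delta$. A perfect square $k\ge4$ and integers $\Lambda,\Gamma$ will be chosen below. Give the words of $\mathcal W_{k+1}$ the weights
$$\lambda_a=\begin{cases}r^{-|a|}/k,&|a|<k,\\ r^{-|a|},&|a|\in\{k,k+1\}.\end{cases}$$
The weights sum to $1$ over $\mathcal W_{k-1}$ and to $3$ overall.

Identify $\mathcal W_k\cup\{*\}$ with $\{1,\dots,p\}$. Choose a rational $\mu>0$ with $\delta^2/(4pr)\le\mu^2\le\delta^2/(pr)$. On vectors with $p+1$ blocks, let $S_0$ delete the last block and $S_1$ the first.

Each copy has the following scalar disturbances:

- $\zeta$;
- $\xi_{\alpha,i}$ for $\alpha\le p$, and $\xi'_{\alpha,i}$ for $\alpha\le p+1$, where $i\le r$;
- $\nu_{R,a}$ for $R\in\mathcal R$ and $a\in\mathcal W_{k-1}$;
- $\eta_a$ for $a\in\mathcal W_{k+1}$.

Write $\tilde w=(\zeta,\xi,\xi',\nu)$. The controls $u_1,u_3,u_4$ have $p$ components, $u_2$ has $p+1$, and $u_5$ is scalar. The first four stations measure
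$$y_1=\xi,\qquad y_2=(\xi',\zeta),\qquad y_3=\xi+S_0\xi',\qquad y_4=\xi+S_1\xi',\tag{3}$$
and are penalized through
$$z_1=\Gamma(u_1+S_0u_2-u_3),\quad z_2=\Gamma(u_1+S_1u_2-u_4),\quad z_3=\mu(u_1,\dots,u_4).\tag{4}$$
These penalties are a variant of the linearity test of [15]. They will force station 1 to use nearly the same linear map in all $p$ components.

Station 5 measures $y_5=(y_{5,a})_{a\in\mathcal W_{k+1}}$. We define it by matching the coefficients of indeterminates $X_a$ in
$$\begin{aligned}\sum_aX_ay_{5,a}={}&X_\emptyset\zeta+\delta\sum_a\sqrt{\lambda_a}X_a\eta_a+\Lambda\sum_iX_i\xi_{*,i}\\&+\Lambda\sum_{a\in\mathcal W_k}\Big(\sum_iX_{ai}\xi_{a,i}-X_au_{1,a}\Big)+\Lambda\sum_{R,\ a\in\mathcal W_{k-1}}\Big(\sum_vR_vX_{av}\Big)\nu_{R,a}.\end{aligned}$$
We abbreviate this measurement, and define the remaining performance output, by
$$y_5=M_w\tilde w+M_uu_1+\Delta\eta,\qquad z_0=\zeta+\Lambda u_{1,*}-u_5.\tag{5}$$
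Here $\Delta=\operatorname{diag}(\delta\sqrt{\lambda_a})$ is invertible, and all coefficients are rational.

Take $n$ copies of this plant, with independent unit-variance disturbances. Let $G_i,X_a,Q$ be real $n\times n$ matrices, and suppose $u_{1,\alpha}=\sum_iG_i\xi_{\alpha,i}$ for every $\alpha$. The variance per copy of $Q(\zeta+\Lambda u_{1,*})-\sum_aX_ay_{5,a}$ is
$$\begin{aligned}\Psi(G,X,Q)={}&|Q-X_\emptyset|^2+\delta^2\sum_a\lambda_a|X_a|^2+\Lambda^2\sum_i|QG_i-X_i|^2\\&+\Lambda^2\sum_{a\in\mathcal W_k,\ i}|X_{ai}-X_aG_i|^2+\Lambda^2\sum_{R,\ a\in\mathcal W_{k-1}}\Big|\sum_vR_vX_{av}\Big|^2.\end{aligned}\tag{6}$$
The matrix $Q$ will let us discard a few directions of the output. Doing nothing gives $\Psi(0,0,I)=1$.

**Lemma V.3.** *From $r,\mathcal R,\tau,\varepsilon$ one can compute $k$ and $\Lambda$ such that the following holds for every $n$. If*
$$|G_i|\le L\ \text{ for all }i,\qquad|I-Q|\le1/\Lambda,\qquad\Psi(G,X,Q)\le1-\varepsilon/4,$$
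*then there is a $\tau$-solution of dimension at most $n$.*

*Proof.* See Appendix C. ∎

The matrices $G_i$ in this lemma need not be orthogonal, invertible or bounded in operator norm. We fix these values of $k$ and $\Lambda$.

### C. The Dynamic Plant

Choose $\Gamma$ large and a rational $\theta\in(0,1/2]$ small, as required in Appendices D and E. Both requirements are computable from the data already fixed.

Let $\varphi(s)$ be a stable strictly proper filter with rational coefficients such that
$$\|\varphi\|_\infty\le1,\qquad\|\varphi^2\|_2^2>(1-\theta^2)\|\varphi\|_2^2.\tag{7}$$
Slightly attenuated rational approximations of high-order Butterworth filters have these properties. The properties are decidable, so a search finds $\varphi$.

The plant $P$ is a minimal realization of (3), (4) and
$$y_5=\varphi^2M_w\tilde w+\varphi M_uu_1+\Delta\eta,\qquad z_0=\varphi^3\zeta+\Lambda\varphi^2u_{1,*}-u_5.\tag{8}$$
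It has the form in Section II, and its only path from a control to a measurement runs from $u_1$ to $y_5$. We have $J_0=\|\varphi^3\|_2^2$. The Cauchy–Schwarz bound $\|\varphi^2\|_2^2\le\|\varphi\|_2\|\varphi^3\|_2$ and (7) give
$$\tfrac12\|\varphi\|_2^2\le J_0\le\|\varphi\|_2^2.\tag{9}$$

An interval $\mathcal I$ of copies occupies five arcs $\mathcal I_1,\dots,\mathcal I_5$ of the ring. Define
$$\operatorname{leak}(\mathcal I)=\sum_{j=1}^5\operatorname{rank}K[\mathcal I_j,\mathcal I_j^c].$$
Let $\mathcal F_{\mathcal I}$ be the block of the closed loop from the disturbances to the performance outputs of these copies.

**Proposition V.4.** *One can compute a rational $\kappa>0$ with the following property. If some controller and some interval of $\ell$ copies satisfy*
$$\operatorname{leak}(\mathcal I)\le\kappa\ell,\qquad\|\mathcal F_{\mathcal I}\|_{\mathcal H_2}^2\le(1-\varepsilon/2)J_0\ell,$$
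*then there is a $\tau$-solution of dimension at most $2\ell$.*

*Proof.* See Appendix D. ∎

### D. Proofs of Theorems IV.1 and IV.2

*Proof of Theorem IV.1.* (a) The controller $u_5=\varphi^3\zeta$, with all other controls zero, has cost zero. Its relative version $u_5=\varphi^3(I-\mathbb 1\mathbb 1^T/N)\zeta$ has cost $J_0/N$. A row that annihilates $\mathbb 1$ is a combination of adjacent differences, so Lemma III.2 applies with $m=N-1$. The interconnection contains no feedback loop and is therefore internally stable. Its cost converges to $J_0/N$ as $\rho\to\infty$, by dominated convergence.

(b) Let $U$ be a $0$-solution of dimension $d$. Choose $\ell\ge10/\varepsilon$ with $d$ dividing $\ell-1$. On $\mathbb R^\ell$, let $G_i$ annihilate $\mathbb 1$ and act on $\mathbb 1^\perp$ as an orthogonal direct sum of copies of $U_i$. Put
$$G=[G_1\cdots G_r],\qquad X_\emptyset=I-\mathbb 1\mathbb 1^T/\ell,\qquad X_a=G_a\quad(a\ne\emptyset).$$
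On a group of $\ell$ consecutive copies, use
$$u_j=\varphi(I_p\otimes G)y_j\ \ (j=1,3,4),\qquad u_2=\varphi(I_{p+1}\otimes G)\xi',\qquad u_5=\varphi\sum_aX_ay_{5,a}.$$
Then $z_1=z_2=0$. With $Q=I$, all terms of (6) containing $\Lambda$ vanish, so
$$z_0=\varphi^3(I-X_\emptyset)\zeta-\varphi\,\delta\sum_a\sqrt{\lambda_a}X_a\eta_a.$$
Including $z_3$ and using (9), the cost per copy is at most
$$\|\varphi\|_2^2\big(1/\ell+3\delta^2+(6p+1)r\mu^2\big)\le2J_0(1/\ell+10\delta^2)\le\tfrac25\varepsilon J_0.$$

All $G_i$ and $X_a$ annihilate $\mathbb 1$, so Lemma III.2 applies on each of the five arcs of the group. The interconnection is a series connection of stable systems, and its closed loop is a quadratic polynomial in the controller. By dominated convergence, some fixed $\rho$ gives cost at most $\varepsilon J_0/2$.

Repeat this controller on $\lfloor N/\ell\rfloor$ groups and leave the remaining copies uncontrolled. The cost is at most $\varepsilon J_0$ once $N\ge2\ell/\varepsilon$.

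(c) Put $c_*=\varepsilon\kappa/64$. Suppose a structured realization has at most $c_*N^2$ states and cost at most $(1-\varepsilon)J_0$.

For large $N$, one of the first $\lfloor\varepsilon N/4\rfloor$ copies has at most $8c_*N/\varepsilon=\kappa N/8$ controller states at its five nodes. The same holds for one of the last $\lfloor\varepsilon N/4\rfloor$ copies. Let $\mathcal I$ be the interval strictly between these two copies. Its length satisfies $\ell\ge(1-\varepsilon/2)N$.

By Lemma III.1, $\operatorname{leak}(\mathcal I)\le\kappa N/4+2q\le\kappa\ell$ for large $N$. Also,
$$\|\mathcal F_{\mathcal I}\|_{\mathcal H_2}^2\le(1-\varepsilon)J_0N\le(1-\varepsilon/2)J_0\ell.$$
Proposition V.4 gives a $\tau$-solution, so $\mathcal M$ halts. ∎

*Proof of Theorem IV.2.* By Lemma III.1, every interval has leak at most some computable positive integer $m(P)$ for every controller in (i) or (ii). Put $\ell=\lceil m(P)/\kappa\rceil$.

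Suppose the theorem fails. Then for the plant of every halting machine, some such controller has cost at most $(1-\varepsilon)J_0$ for some $N\ge\ell$. Partition the copies into intervals with lengths in $[\ell,2\ell)$. By averaging, one interval satisfies the hypotheses of Proposition V.4.

Hence $\mathcal M$ halts if and only if there is a $\tau$-solution of dimension less than $4\ell$. This is a finite disjunction of real polynomial feasibility problems, which is decidable by Tarski's theorem. The halting problem would then be decidable, a contradiction. ∎

Theorem IV.3 is proved in Appendix E.

## VI. Discussion

### Convex Restrictions & Lower Bounds

Theorem IV.2 bears on the search in [1] for better convex constraints. Consider any procedure that terminates on every plant and returns a family of structured realizations, with explicit bounds on radius and local state dimension valid for all $N$. On some plant it retains more than $1-\varepsilon$ of the open-loop variance, while another family with bounded local memory retains at most $\varepsilon$. This gap occurs for stable plants and without imposing relative feedback.

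Lower bounds are limited as well. By (2), the plants with $\sigma_N(1/2)=\Theta(N^2)$ do not form a recursively enumerable set. No sound, algorithmically checkable system of certificates can identify all of them.

### The Role of Minimality

For every plant constructed here, an unstructured controller of order $O(N)$ has cost zero. The non-halting plants therefore pay a factor proportional to $N$ for structure. Model reduction cannot remove this factor, since Theorem IV.1(c) covers every structured LTI controller that improves on the open loop by a fraction $\varepsilon$.

### Scope of the Construction

The plant couples nodes that are distant on the ring, and its dimension depends on $\mathcal M$ and $\varepsilon$. The results do not address the consensus example of [1], or plants of a fixed dimension. The upper bounds use continuous time, where the delay of a relay can be made small by increasing its bandwidth. On the connected ring, the lower bound is proved only for LTI controllers. We do not know whether fewer than five stations suffice.

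## VII. Conclusion

For copies of a five-station plant controlled over a ring, no algorithm determines whether structured LTI realizations need linearly or quadratically many states. This remains true over almost the whole range between perfect disturbance rejection and none. A general algorithmic theory of scalable realizations must therefore restrict the plant or its placement on the communication graph. Finding the weakest useful restriction is a natural next problem.

## Appendix

### A. Proofs of Lemmas III.1 and III.2

*Lemma III.1.* Set the measurements in $S$ to zero. Whenever $s$ is not an eigenvalue of $A_K[S,S]$, the controller states in $S$ are linear functions of the states and measurements at outside nodes within $b$ hops. The controls in $S$ are then functions of the same variables. This proves the first claim.

For the second, let $\Pi$ denote the coordinate projection onto $S$ in each signal space. The quantity $\operatorname{rank}(\Pi Y-Y\Pi)$ bounds the rank of $Y[S,S^c]$. It is subadditive under sums and products, and is unchanged by inversion. For an $\mathcal A^{(b)}$-structured matrix it is at most $4bq$. Apply this to $K$, or to the four maps in (1). ∎

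*Lemma III.2.* Give each node of the arc one state $\chi$ for each signal. At one of the two nodes where a difference $d$ is measured, set $\dot\chi=\rho(d-\chi)$. At every other node, set $\dot\chi=\rho(\chi'-\chi)$, where $\chi'$ is the state at the neighbor closer to that source.

Each node forms its combinations from its own states and passes them through $\psi$. This is a stable relative network realization. Each signal has been multiplied by a power of $\rho/(s+\rho)$, which is bounded by one on the imaginary axis and tends to one pointwise. ∎

### B. Proof of Lemma V.2

Number the answers of the game in Theorem V.1 by $1,\dots,m$. Introduce a letter $g_{\mathsf x,\mathsf a}$ for each question and answer, and put $e^{\mathsf x}_{\mathsf a}=(1+g_{\mathsf x,\mathsf a})/2$. Add unused letters to make $r$ a square. Let $\mathcal R$ consist of

- all $g_i^2-1$;
- all $\sum_{\mathsf a}e^{\mathsf x}_{\mathsf a}-1$, and all $e^{\mathsf x}_{\mathsf a}e^{\mathsf x}_{\mathsf b}$ with $\mathsf a\ne\mathsf b$;
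- $e^{\mathsf x}_{\mathsf a}e^{\mathsf y}_{\mathsf b}$ for each losing tuple with $\pi(\mathsf x,\mathsf y)>0$.

For orthogonal projections, $\operatorname{tr}(EE')=\|EE'\|_F^2$. A perfect strategy therefore satisfies these equations. Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ gives a $0$-solution.

Conversely, take a $\tau$-solution with $\tau=1/(10m^4)$, and normalize $|\cdot|$ by its dimension. Fix a question, let $E_{\mathsf a}$ be its projections, and put $Y=\sum_{\mathsf a}\mathsf aE_{\mathsf a}$. Then $|(Y-\mathsf aI)E_{\mathsf a}|\le m^2\tau$.

Round each eigenvalue of $Y$ to a nearest element of $\{1,\dots,m\}$, and let $\tilde E_{\mathsf a}$ be the resulting spectral projections. They sum to $I$ and satisfy $|(I-\tilde E_{\mathsf a})E_{\mathsf a}|\le2m^2\tau$. The identity
$$\tilde E_{\mathsf a}-E_{\mathsf a}=\tilde E_{\mathsf a}\Big(I-\sum_{\mathsf b}E_{\mathsf b}\Big)+\sum_{\mathsf b\ne\mathsf a}\tilde E_{\mathsf a}E_{\mathsf b}-(I-\tilde E_{\mathsf a})E_{\mathsf a}$$
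gives $|\tilde E_{\mathsf a}-E_{\mathsf a}|\le3m^3\tau$. The strategy $\tilde E$ thus loses with probability at most $m^2(7m^3\tau)^2<1/2$, so $\mathcal M$ halts. ∎

### C. Proof of Lemma V.3

We stack the $X_a$ into one matrix on which right multiplication by $G_i$ acts nearly as a shift, as in the operator models of [17]. We then find a nearly invariant subspace by cutting the spectrum, in the spirit of [18].

Let $\#(Y,t)$ be the number of singular values of $Y$ exceeding $t$, divided by $n$. We use the standard inequalities
$$\begin{gathered}\#(Y,t)\le|Y|^2/t^2,\\ \#(Y+Y',t+t')\le\#(Y,t)+\#(Y',t'),\qquad\#(YY',tt')\le\#(Y,t)+\#(Y',t').\end{gathered}\tag{10}$$

Put $e=\varepsilon/4$. Call the matrices
$$I-Q,\qquad QG_i-X_i,\qquad X_{ai}-X_aG_i,\qquad\sum_vR_vX_{av}$$
the *defects*, with indices as in (6). By hypothesis each has $|\cdot|$-norm at most $1/\Lambda$, and
$$\sum_a\lambda_a|X_a|^2\le\delta^{-2}\le L^2.\tag{11}$$

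Let $\mathbf X$ be the block column with entries $\sqrt{\lambda_a}X_a$, and $\mathbf Z$ the block row with entries $\sqrt{\lambda_a}X_{\bar a}$, both indexed by $a\in\mathcal W_{k-1}$. Then $|\mathbf Z|\le L$.

*Step 1: $\mathbf X$ has many singular values bounded below, uniformly in $k$.*

Suppose first that all defects vanish. Then $X_a=G_a$ for nonempty $a$, $X_\emptyset G_i=G_i$, and $G_i^2=X_{ii}=X_\emptyset$. Cancelling letters from the middle gives $X_{\bar a}X_a=X_\emptyset$ for nonempty $a$. Also $X_\emptyset^2=X_\emptyset G_1^2=G_1^2=X_\emptyset$. Hence $\mathbf Z\mathbf X=X_\emptyset$.

This derivation is purely algebraic. In general, it expresses $\mathbf Z\mathbf X-X_\emptyset$ as a linear combination of products, computable from $r$ and $k$. Each product has one defect as a factor, and its other factors are among the $X_a$ and $G_i$. These have norm at most $C_k=L/\min_a\sqrt{\lambda_a}$.

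By (10), such a product $Y$ of $j$ factors satisfies $\#(Y,C_k^{j-1}t^j/\Lambda)\le j/t^2$ for every $t>0$. Thus, once $k$ is fixed, a computable lower bound on $\Lambda$ ensures
$$\#(\mathbf Z\mathbf X-X_\emptyset,\,e/16)\le e/16.\tag{12}$$

Require also $\Lambda\ge4/e$. Then $|I-X_\emptyset|\le\sqrt{1-e}+e/4\le1-e/4$. Put $f=\#(X_\emptyset,e/8)$. On a subspace of dimension $(1-f)n$, the matrix $X_\emptyset$ has operator norm at most $e/8$. Therefore
$$(1-f)(1-e/8)^2\le(1-e/4)^2\le(1-e/8)^4,$$
which gives $f\ge3e/16$.

By (10) and (12), $\#(\mathbf Z\mathbf X,e/16)\ge e/8$. Since $\#(\mathbf Z,4L/e)\le e/16$, we obtain
$$\#(\mathbf X,c_0)\ge e/16,\qquad c_0=e^2/(64L).\tag{13}$$

*Step 2: the shift model.*

On block vectors indexed by $\mathcal W_{k-1}$, define $(V_i\psi)_a=\sqrt r\,\psi_{ai}$ for $|a|<k-1$, and $(V_i\psi)_a=0$ for $|a|=k-1$. Then
$$\sum_iV_i^TV_i\preceq rI.\tag{14}$$
Block $a$ of $V_v\mathbf X$ equals $\sqrt{\lambda_a}X_{av}$ if $|av|<k$, and is zero otherwise.

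If $|a|<k\le|av|$ and $|v|\le2$, then $\lambda_a\le r^2\lambda_{av}/k$. By (11), the omitted blocks $\sqrt{\lambda_a}X_{av}$ have joint norm at most $rL/\sqrt k$ for each $v$. Consequently
$$|V_i\mathbf X-\mathbf XG_i|\le\beta,\qquad|R(V)\mathbf X|\le\beta,\qquad\beta:=\frac1\Lambda+\frac{rL}{\sqrt k}\max_R\sum_v|R_v|.\tag{15}$$

*Step 3: a nearly invariant subspace.*

Let $m\ge2$ be an integer, put $t_j=c_0m^{-j}$, and suppose
$$\beta\le t_{m^2}.\tag{16}$$
Let $\Pi_j$ project onto the left singular vectors of $\mathbf X$ with singular values above $t_j$. The ranks of the $\Pi_j$ are nondecreasing. By (13) they lie between $en/16$ and $n$. Hence some $0\le j<m^2$ satisfies $\operatorname{rank}(\Pi_{j+1}-\Pi_j)\le n/m^2$.

Put $\Pi=\Pi_j$, and write $\Pi=\mathbf XY$ with $\|Y\|\le1/t_j$. Using (14), (15) and $\|(I-\Pi_{j+1})\mathbf X\|\le t_{j+1}$,
$$\begin{aligned}|(I-\Pi)V_i\Pi|&\le|(\Pi_{j+1}-\Pi)V_i\Pi|+|(I-\Pi_{j+1})V_i\mathbf XY|\\&\le\frac{\sqrt r}m+\frac{t_{j+1}L+\beta}{t_j}\le\frac{\sqrt r+L+1}m.\end{aligned}$$
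Likewise, $|R(V)\Pi|\le\beta/t_j\le1/m$.

*Step 4: orthogonality.*

Let $W_i$ be the compression of $V_i$ to the range of $\Pi$, which has dimension $d\in[en/16,n]$. In this step $|\cdot|$ is normalized by $d$. The implied constants are computable from $r,\mathcal R,L,e$, and do not depend on $k$, $\Lambda$ or $n$.

Each $R$ has degree at most two. Thus $R(W)$ differs from the compression of $R(V)$ by a fixed combination of the terms $\Pi V_i(I-\Pi)V_{i'}\Pi$. Step 3 gives $|R(W)|=O(1/m)$. In particular, $|W_i^2-I|=O(1/m)$.

By (14), $\|W_i\|\le\sqrt r$ and $\sum_i|W_i|^2\le r$. Therefore
$$\sum_i|W_i-W_i^T|^2=2\sum_i\Big(|W_i|^2-\frac{\operatorname{tr}W_i^2}d\Big)\le2\sum_i\frac{\operatorname{tr}(I-W_i^2)}d=O(1/m).$$
The symmetric part $\hat W_i$ of $W_i$ thus satisfies $|\hat W_i-W_i|+|\hat W_i^2-I|=O(m^{-1/2})$.

Let $U_i=\operatorname{sign}(\hat W_i)$, with $\operatorname{sign}0=1$. This matrix is symmetric and orthogonal, and $|U_i-\hat W_i|\le|\hat W_i^2-I|$. It follows that $|R(U)|=O(m^{-1/2})$ for all $R\in\mathcal R$.

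Choose $m$ so that this last bound is at most $\tau$. Next choose $k$ so that the second term of $\beta$ is at most $t_{m^2}/2$. Finally choose $\Lambda\ge4/e$ to satisfy (12) and (16). All three choices are computable and independent of $n$. ∎

### D. Proof of Proposition V.4

In this appendix and the next, $C$ denotes constants computable from $r,\mathcal R,\varepsilon,k,\Lambda,\mu$. They do not depend on $\Gamma,\theta,\kappa$, the number of copies, the horizon or the controller.

*A block identity.* Let $F$ have $p\times p$ blocks and $H$ have $(p+1)\times(p+1)$ blocks. Put $D^j=FS_j-S_jH$ for $j=0,1$. With the convention $F_{\alpha,0}=F_{\alpha,p+1}=0$,
$$F_{\alpha+1,\alpha'}-F_{\alpha,\alpha'-1}=D^0_{\alpha+1,\alpha'}-D^1_{\alpha,\alpha'}\qquad(1\le\alpha<p,\ 1\le\alpha'\le p+1).$$
Summing along diagonals shows that
$$\text{each block of }F-I_p\otimes F_{11}\text{ is a signed sum of at most }2p\text{ blocks of }D^0,D^1.\tag{17}$$

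*Reduction to one frequency.* Since $J_0=\frac1{2\pi}\int|\varphi(\mathrm i\omega)|^6d\omega$, the inequality
$$\|\mathcal F_{\mathcal I}(\mathrm i\omega)\|_F^2\le(1-\varepsilon/2)\,\ell\,|\varphi(\mathrm i\omega)|^6$$
holds on a set of positive measure. Choose such a frequency at which $\varphi\ne0$ and neither $K$ nor $(I-P_{22}K)^{-1}$ has a pole.

Divide $u_1,\dots,u_4,z_1,z_2,z_3$ by $\varphi$. Divide $y_5,\eta$ by $\varphi^2$, and $u_5,z_0$ by $\varphi^3$. The new variables obey the static equations (3)–(5). Since $|\varphi(\mathrm i\omega)|\le1$, the rescaled block $T'$ of the closed loop satisfies $\|T'\|_F^2\le(1-\varepsilon/2)\ell$.

Let $K_j$ be the rescaled block $K[\mathcal I_j,\mathcal I_j]$. Let $T$ be the closed loop of $\ell$ static copies under $\operatorname{diag}(K_1,\dots,K_5)$. It is well defined because this interconnection has no loop.

The actual controls on $\mathcal I_j$ equal $K_jy_j$ plus a vector in the range of $K[\mathcal I_j,\mathcal I_j^c]$. Treating these vectors as additional inputs gives $\operatorname{rank}(T-T')\le\operatorname{leak}(\mathcal I)$. Identifying $\mathbb C^\ell$ with $\mathbb R^n$, where $n=2\ell$, we obtain real matrices with
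$$T=T'+T'',\qquad|T'|^2\le1-\varepsilon/2,\qquad\operatorname{rank}T''\le\kappa n.\tag{18}$$

*Station 1.* Put $F=K_1$, and let $H$ be the part of $K_2$ that acts on $\xi'$. By (3) and (4), the matrices
$$\mu F,\qquad\Gamma(F-K_{3+j}),\qquad\Gamma(S_jH-K_{3+j}S_j)\qquad(j=0,1)$$
are submatrices of $T$. Moreover,
$$D^j=(F-K_{3+j})S_j-(S_jH-K_{3+j}S_j).\tag{19}$$
By (17)–(19), up to terms of rank at most $C\kappa n$, the matrix $F$ equals some $F'$ with $|F'|\le1/\mu$, and $F-I_p\otimes F_{11}$ equals some $E'$ with $|E'|\le C/\Gamma$.

For large $\Gamma$ we have $|F'-E'|\le2/\mu$. One of the $p$ diagonal blocks of $F'-E'$, say $G=[G_1\cdots G_r]$, therefore satisfies $|G|^2\le4/(p\mu^2)\le L^2$. It differs from $F_{11}$ by a matrix of rank at most $C\kappa n$. Hence
$$F=I_p\otimes G+E'+E'',\qquad\operatorname{rank}E''\le C\kappa n.$$

*Station 5.* Put $X=K_5$, and let $T_0,T_0',T_0''$ denote the rows belonging to $z_0$. Let $Y$ be the map $u_1\mapsto\Lambda u_{1,*}-XM_uu_1$. The matrix $F$ enters $T_0$ only through the term $YF$ in the $\xi$-columns.

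Let $Q$ project onto the orthogonal complement of the sum of three spaces:

- the range of $T_0''$;
- the range of $YE''$;
- the span of the left singular vectors of $T_0'$ with singular values above $2\Lambda$.

Then $|I-Q|^2\le C\kappa+1/(4\Lambda^2)$. Choose $\kappa$ so that this is at most $\Lambda^{-2}$.

We have $QT_0=QT_0'$ and $\|QT_0\|\le2\Lambda$. The $\eta$-columns of $QT_0$ are $-QX\Delta$, so $\|QX\|\le C$ and $\|QY\|\le C$. Replacing $F$ by $I_p\otimes G$ changes $QT_0$ only by $QYE'$. Therefore
$$\Psi(G,QX,Q)^{1/2}\le\sqrt{1-\varepsilon/2}+C/\Gamma\le\sqrt{1-\varepsilon/4}$$
for large $\Gamma$. Lemma V.3 completes the proof. ∎

### E. Proof of Theorem IV.3

Let $\mathcal T$ be convolution by $\varphi$ on $\mathcal L=L^2([0,t_f];\mathbb R^N)$. It is a contraction, and convolution by $\varphi^j$ is $\mathcal T^j$. Write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and put $h=\|\mathcal T\|_F^2$.

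As $t_f\to\infty$, $\|\mathcal T^j\|_F^2/(Nt_f)\to\|\varphi^j\|_2^2$. By (7), $\|\mathcal T^2\|_F^2\ge(1-\theta^2)h$ for large $t_f$. By (9), it suffices to rule out
$$\mathbb E\|z\|^2\le(1-\varepsilon)h\tag{20}$$
on these horizons. Assume (20), and fix a value of the seed for which it holds. Put $\vartheta=\theta+\Gamma^{-2}$.

*Step 1: the pass band.* The eigenvalues $s_j\in[0,1]$ of $\mathcal T\mathcal T^*$ satisfy $\sum s_j=h$. Cauchy–Schwarz gives $\sum s_j^2\ge\|\mathcal T^2\|_F^2$, so $\sum s_j(1-s_j)\le\theta^2h$.

Let $\Pi$ project onto the span $\mathcal E$ of the eigenvectors with $s_j\ge\theta$, and let $n=\dim\mathcal E$. Both $\sum_{s_j\ge\theta}(1-s_j)$ and $\sum_{s_j<\theta}s_j$ are at most $\theta h$. Hence
$$|n-h|\le\theta h,\qquad\|(I-\Pi)\mathcal T\|^2\le\theta,\qquad\|(I-\Pi)\mathcal T\|_F^2\le\theta h.$$
It follows that $\|\Pi\mathcal T^2\|_F^2\ge n-3\theta h$. Since $\Pi$ commutes with $\mathcal T\mathcal T^*$, we also have
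$$\|\mathcal T\Pi\|_F^2\ge\|\mathcal T\Pi\mathcal T\|_F^2=\|\mathcal T^2\|_F^2-\|\mathcal T(I-\Pi)\mathcal T\|_F^2\ge n-3\theta h.$$

Replace the $n$ singular values of $\Pi\mathcal T^2$ by ones. This gives $\Xi:\mathcal L\to\mathcal E$ with $\Xi\Xi^*=I$. Let $Q_0$ be the positive contraction $\Pi\mathcal T^*\mathcal T\Pi$ on $\mathcal E$. The preceding bounds give
$$\|\mathcal T^2-\Xi\|_F^2\le8\theta n,\qquad|I-Q_0|^2\le6\theta.\tag{21}$$

*Step 2: station 1 is nearly affine.* Put $f_j=\Pi\mathcal Tu_j$, componentwise, for $j\le4$. By (20),
$$\mathbb E\|f_1+S_jf_2-f_{3+j}\|^2\le h/\Gamma^2\quad(j=0,1),\qquad\mathbb E\|u_1\|^2\le h/\mu^2.$$

We use the orthogonal Wiener chaos decomposition [19]. For a square-integrable function of a Gaussian subspace, the component of degree $d$ lies in the $d$-th symmetric tensor power of that subspace.

The subspaces generated by $y_1$ and $y_2$ are orthogonal, and each has correlation at most $2^{-1/2}$ with the subspace generated by $y_3$. In degrees $d\ge2$ these correlations are at most $2^{-d/2}\le1/2$. Let $a_1,a_2,a_3$ be the $L^2$ norms of the parts of $f_1,S_0f_2,f_3$ of degree at least two. Then
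$$h/\Gamma^2\ge a_1^2+a_2^2+a_3^2-a_1a_3-a_2a_3\ge\tfrac23a_1^2.$$

Write the degree-one parts of $f_1,f_2,f_{3+j}$ as $F\xi$, $H\xi'+H'\zeta$ and $K_{3+j}y_{3+j}$. Then
$$\|F-K_{3+j}\|_F^2+\|S_jH-K_{3+j}S_j\|_F^2\le h/\Gamma^2.$$
By (17) and (19), $\|F-I_p\otimes F_{11}\|_F^2\le Ch/\Gamma^2$. Since $\|F\|_F^2\le h/\mu^2$ and $h\le2n$, for large $\Gamma$ we get $\|F_{11}\|_F^2\le4n/(p\mu^2)\le L^2n$.

Adding the out-of-band part $(I-\Pi)\mathcal Tu_1$, we conclude that
$$\mathcal Tu_1=\bar u+e_0,\qquad\bar u=\mathbb Ef_1+(I_p\otimes F_{11})\xi,\qquad\mathbb E\|e_0\|^2\le C\vartheta n.\tag{22}$$
Put $G=[G_1\cdots G_r]=F_{11}(I_r\otimes\Xi^*)$, so that $|G|\le L$.

*Step 3: a Gaussian comparison model.* Let $Q_1$ project off the left singular vectors of $Q_0G$ with singular values above $2L\Lambda$. Put $Q=Q_1Q_0$. Then $\|QG\|\le2L\Lambda$, and for small $\theta$,
$$|I-Q|\le\frac1{2\Lambda}+\sqrt{6\theta}\le\frac1\Lambda.$$

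Define
$$\bar y=M_w\Xi\tilde w+M_u\bar u+\Delta\eta,\qquad\bar z=Q(\Xi\zeta+\Lambda\bar u_*).$$
By (8), (21) and (22),
$$y_5=\bar y+e_1,\qquad Q_1\Pi\mathcal T^*z_0=\bar z-\hat u(y_5)+e_2,\tag{23}$$
where $\hat u=Q_1\Pi\mathcal T^*u_5$. The errors $e_1,e_2$ are functions of $\tilde w$ alone, with mean square at most $C\vartheta n$.

Let $\mathbb P$ be the law of $(\tilde w,y_5)$ and $\bar{\mathbb P}$ the law of $(\tilde w,\bar y)$. The white noise $\eta$ is independent of $\tilde w$. The Cameron–Martin formula therefore gives the relative entropy bound
$$D(\mathbb P\,\|\,\bar{\mathbb P})=\tfrac12\mathbb E\|\Delta^{-1}e_1\|^2\le C\vartheta n.$$

Now condition on $\bar y$ and on the components of $\tilde w$ in $\ker\Xi$. The part of $\bar y$ orthogonal to $\mathcal E$ is independent noise. After known terms are subtracted, its part in $\mathcal E$ is the static measurement (5), with disturbances $(\Xi\tilde w,\Pi\eta)$ and with station 1 using $I_p\otimes G$.

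Thus $\bar z$ is conditionally Gaussian, with a deterministic covariance $\Sigma$ satisfying
$$\operatorname{tr}\Sigma=n\min_X\Psi(G,X,Q),\qquad\|\Sigma\|\le\Sigma_{\max}:=1+4L^2\Lambda^4.$$
Since $\mathcal M$ does not halt, Lemmas V.2 and V.3 give $\operatorname{tr}\Sigma>(1-\varepsilon/4)n$.

*Step 4: change of measure.* Put $t=\varepsilon/(4\Sigma_{\max})$. Whatever the function $\hat u$, conditional Gaussian integration gives
$$\mathbb E\exp\big(-t\|\bar z-\hat u(\bar y)\|^2\big)\le\det(I+2t\Sigma)^{-1/2}.$$
The Donsker–Varadhan inequality [20] states that, for $Z\ge0$,
$$\mathbb E_{\mathbb P}Z\ge-\log\mathbb E_{\bar{\mathbb P}}e^{-Z}-D(\mathbb P\,\|\,\bar{\mathbb P}).$$
Using it together with $\log(1+x)\ge x-x^2/2$, we obtain
$$\mathbb E\|\bar z-\hat u(y_5)\|^2\ge(1-t\Sigma_{\max})\operatorname{tr}\Sigma-C\vartheta n\ge(1-\varepsilon/2-C\vartheta)n.$$

The operator $Q_1\Pi\mathcal T^*$ is a contraction. By (23) and $n\ge(1-\theta)h$,
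$$\mathbb E\|z_0\|^2\ge(1-\varepsilon/2-C\sqrt\vartheta)\,h.$$
For computable choices of large $\Gamma$ and small $\theta$, this contradicts (20). ∎
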